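# How many rounds does it take to enumerate a community?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kloumann and Kleinberg showed that a connected community with $c$ boundary edges in a known $n$-node graph can be identified with $O(c\log n)$ membership queries, given one member and one non-member from each component of the complement. Their algorithm asks one question at a time. Here we study how far it can be improved by asking questions in batches.

For every total query budget $q$ with $c\log^2 n\le q\le n/\log^2 n$, we determine the worst-case number of rounds up to a constant factor. For deterministic algorithms it is $\Theta((c+\log n)/\log(q/c))$, so even a polynomial surplus of queries leaves the problem almost completely sequential. Randomization does not help when $cq\le 8n$. Beyond that threshold, the randomized answer is $\Theta\big(\frac nq\log^2\frac{cq}{n}\big/\log\frac{q^2}{n}\big)$. We also show that with the original budget of $O(c\log n)$ queries, a randomized algorithm can always finish in $O(\sqrt{n/\log n})$ rounds, while a deterministic one may need $n^{1-o(1)}$.

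**Keywords:** Seed set expansion, Membership queries, Adaptivity

## 1. INTRODUCTION

Suppose that we want to list the members of a group in a social network, and that an expert can tell us whether any given person belongs to it. Each label costs the expert some effort. Each consultation also has a cost of its own, since it may require another trip to the field. We would like to keep both the number of labels and the number of consultations small.

Kloumann and Kleinberg [13] address both costs in their study of seed set expansion. Their experiments compare requesting labels singly with requesting them in one batch. Their theory treats *enumeration*, the problem of finding the whole community $C$. It shows that $O(c\log n)$ queries suffice when $c$ edges leave $C$, by running one binary search after another. That query bound cannot be improved in general, but the algorithm also takes order $c\log n$ rounds. Could the searches be run side by side, perhaps with a larger budget?

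**The present work: The limits of batching.** We find that in general they cannot. Let $D(n,c,q)$ and $R(n,c,q)$ be the numbers of rounds needed by deterministic and randomized algorithms that make at most $q$ queries in total. The model is that of [13] and is specified in §2.

**THEOREM 1.** *Let $n$ be sufficiently large, $c\ge1$, and $c\log^2 n\le q\le n/\log^2 n$. Then, with absolute implied constants,*
$$D(n,c,q)=\Theta\!\left(\frac{c+\log n}{\log(q/c)}\right),$$
$$R(n,c,q)=\begin{cases}\Theta\!\left(\dfrac{c+\log n}{\log(q/c)}\right)&\text{if } cq\le 8n,\\[3mm] \Theta\!\left(\dfrac nq\cdot\dfrac{\log^2(cq/n)}{\log(q^2/n)}\right)&\text{if } cq\ge 8n.\end{cases}$$

For example, take $c=n^\alpha$ and $q=n^\beta$ with fixed $0<\alpha<\beta<1$. The deterministic answer is $\Theta(n^\alpha/\log n)$, whatever the value of $\beta$. The randomized answer is the same if $\alpha+\beta\le1$, and is $\Theta(n^{1-\beta}\log n)$ otherwise.

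**The present work: Overview of techniques.** The lower bounds (§3) use communities with long thin arms that wind through a well-connected graph. An algorithm must either follow an arm a few steps at a time or hit it by chance. Chance hits become likely when $cq$ reaches $n$.

The matching upper bounds (§4) come from one algorithm. It computes a nested sequence of minimum cuts, doubling the weights on each cut before computing the next, and queries all of them at once. Its randomized version adds only an initial uniform sample.

## 2. SETUP: INSTANCES, ROUNDS, BUDGETS

**Instances.** We are given a simple undirected graph $G=(V,E)$ with $n$ nodes. For $X\subseteq V$, let $\delta(X)$ be the set of edges with exactly one end in $X$. The hidden community $C$ satisfies $|\delta(C)|\le c$. We are given a set $S\subseteq C$ meeting every component of $G[C]$, and a set $Z\subseteq V-C$ meeting every component of $G-C$. All our lower bounds have $|S|=|Z|=1$, so in them both $C$ and its complement are connected.

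**Rounds and budgets.** In one round, an algorithm submits a set of nodes and learns which of them lie in $C$. We write $D(n,c,q)$ for the least $r$ such that some deterministic algorithm outputs $C$ on every instance, using at most $r$ rounds and $q$ queries. We define $R(n,c,q)$ in the same way for randomized algorithms that succeed with probability at least $2/3$ on every instance. We may assume that an algorithm respects both limits whatever answers it receives. Logarithms are to base 2 unless marked otherwise.

**A first example.** Let $G$ be a path and let $C$ be one of its $n-1$ nonempty proper prefixes, so that one edge leaves $C$. A round has at most $q+1$ possible outcomes. A deterministic algorithm is therefore correct on at most $(q+1)^r$ prefixes, and averaging over the prefixes gives
$$R(n,c,q)=\Omega\big(\log n/\log(q+1)\big).\tag{1}$$
Putting $c$ such paths in parallel, as in the query lower bound of [13], does not force many more rounds, because the paths can be searched simultaneously. We need examples in which finding one boundary edge is a prerequisite for finding the next.

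## 3. RESULTS: LOWER BOUNDS

Both constructions start with a graph $H$ and add a node $z$ adjacent to every other node. The community is a connected subset of $H$ containing a fixed node $s$, and we set $S=\{s\}$ and $Z=\{z\}$. The complement of the community is then always connected.

Both proofs end with the following calculation. For $r\ge1$, $d\ge2$ and $b,L>0$,
$$r\big(5+\log_d(1+b/r)\big)\ge L/2\quad\Longrightarrow\quad r=\Omega\!\left(\frac{L}{1+\log_d(1+b/L)}\right).\tag{2}$$
Indeed, if $y=L/r>1$, the hypothesis gives $y/2\le5+\log y+\log_d(1+b/L)$, so $y=O(1+\log_d(1+b/L))$.

### 3.1 Can a large budget help a deterministic algorithm?

Even permission to query a constant fraction of the graph helps very little.

**THEOREM 2.** *For large $n$ and $1028\le c\le q\le n/20$, we have $D(n,c,q)=\Omega(c/\log(2q/c))$.*

PROOF. Put $N=n-1$. Friedman's theorem [9] says that, for fixed even $d\ge4$ and $\varepsilon>0$, all nontrivial eigenvalues of a random $d$-regular graph have absolute value at most $2\sqrt{d-1}+\varepsilon$ with probability tending to 1. So there is a 256-regular graph $H$ on $N$ nodes whose nontrivial eigenvalues are at most 32 in absolute value. A set $X$ then spans at most $\frac12(256|X|^2/N+32|X|)$ edges. In particular,
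$$\text{if } |X|\le N/8,\text{ then } X \text{ spans at most } 32|X| \text{ edges.}\tag{3}$$

Let $W_j$ be the largest set of nodes of $H$, all unqueried after round $j$, that induces minimum degree at least 128. Then $V(H)=W_0\supseteq W_1\supseteq\cdots$. We need two facts about these sets.

*First, $|W_j|\ge N-2q$.* We obtain $W_j$ by deleting the queried nodes and then repeatedly deleting any node with fewer than 128 remaining neighbors. Suppose the second stage deleted $q$ or more nodes. The first $q$ of them, together with the queried nodes, would form a set of size at most $2q<N/8$ spanning more than $128q$ edges. This contradicts (3).

*Second, a ball of radius $i$ in $H[W_j]$ has at least $2^i$ nodes or more than $N/8$ nodes.* If $X\subseteq W_j$, then $X$ together with its neighbors in $W_j$ spans at least $64|X|$ edges. By (3), this enlarged set has size at least $2|X|$ or more than $N/8$.

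The adversary maintains a connected set $P$ and a *head* in $P\cap W_j$. Initially $P=\{s\}$ and the head is $s$. On receiving batch $j$, it computes $\Delta_j=|W_{j-1}-W_j|\le2q$. By the second fact, $H[W_{j-1}]$ contains a path of length at most $\lceil\log(1+\Delta_j)\rceil$ from the head to $W_j$. The adversary adds this path to $P$, moves the head to its end, and answers the batch according to $P$. No added node was queried in an earlier round, so all earlier answers remain true.

Since $\sum_j\Delta_j\le2q$, concavity shows that after $r$ rounds
$$|P|\le1+r\big(1+\log(1+2q/r)\big).$$
Suppose that $257(|P|+1)\le c$. The component of the head in $H[W_r]$ has more than $N/8>|P|$ nodes, so it contains an unqueried node $u\notin P$ adjacent to $P$. Both $P$ and $P\cup\{u\}$ are connected, have at most $c$ boundary edges, and agree with every answer. The algorithm fails on one of them.

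A correct algorithm therefore has $r(1+\log(1+2q/r))>c/257-2\ge c/514$. Now apply (2). ∎

### 3.2 Hiding one random walk

Against a randomized algorithm the community must be chosen in advance, and we build it from random walks.

Let $N=2^\nu$ and $d=2^\mu$, where $1\le\mu\le\nu$. The nodes of $H$ are the $\nu$-bit strings. A *step* deletes the first $\mu$ bits of a string and appends $\mu$ new bits. Two distinct strings are adjacent if one is a step from the other, so $H$ has maximum degree at most $2d$.

Put $k=\lceil\nu/\mu\rceil$. From any starting node, $k$ uniformly random steps lead to a uniformly random node. For $i<k$, distinct sequences of $i$ steps lead to distinct nodes.

**LEMMA 1.** *Let $s=v_0,v_1,\dots,v_L$ be a walk of uniformly random steps, with $L\ge8$. Consider a deterministic algorithm that makes at most $Q$ membership queries to $\{v_0,\dots,v_L\}$ in $r$ rounds. Put $p=Q/N$, and suppose that*
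$$pk\le1/32,\qquad r\big(5+\log_d(1+kQ/r)\big)\le L/2.$$
*Then with probability at least $2^{-4pL-1}$, the algorithm never queries $v_L$.*

PROOF. Extend the walk indefinitely. We simulate the algorithm while revealing the walk gradually, using stopping times $0=T_0\le T_1\le\dots\le T_r$.

Let $B_j$ be batch $j$ of the simulation. It will be determined by the first $T_{j-1}$ steps. A *threat* is a sequence of between 1 and $k-1$ steps leading from $v_{T_{j-1}}$ to a node of $B_j$. There are at most $k|B_j|$ threats. Let $\tau_j$ be the least $i\ge0$ such that no threat of length greater than $i$ begins with the next $i$ steps of the walk. Set $T_j=T_{j-1}+\tau_j$, and answer $B_j$ according to $\{v_0,\dots,v_{T_j}\}$.

Let $F_i$ be the union of the batches $B_j$ with $T_{j-1}\le i-k$. Let $E_i$ be the event that $v_{i'}\notin F_{i'}$ for all $i'\le i$.

Suppose that $E_L$ holds and $T_r<L$. We claim that $v_i\notin B_j$ whenever $T_j<i\le L$. For $i\ge T_{j-1}+k$ this follows from $E_L$. For smaller $i$, having $v_i\in B_j$ would give a threat contradicting the choice of $\tau_j$. So all simulated answers are the true answers, and $v_L$ is never queried. It remains to estimate the probabilities of the two events.

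*The event $E_L$.* We show by induction that $\Pr[v_i\in F_i\mid E_{i-1}]\le2p$. For $i<k$ the set $F_i$ is empty. For $i\ge k$, both $F_i$ and $E_{i-k}$ are determined by the first $i-k$ steps, and $v_i$ is uniform given those steps. Since $|F_i|\le Q$,
$$\Pr[v_i\in F_i\text{ and }E_{i-1}]\le p\Pr[E_{i-k}]\le\frac{p\Pr[E_{i-1}]}{(1-2p)^{k-1}}\le2p\Pr[E_{i-1}].$$
Hence $\Pr[E_L]\ge(1-2p)^L\ge2^{-4pL}$.

*The event $T_r<L$.* Condition on the first $T_{j-1}$ steps. A union bound over threats gives $\Pr[\tau_j>i]\le k|B_j|d^{-i}$. With $\sigma_j=\lceil\log_d(1+k|B_j|)\rceil$, we get $\Pr[\tau_j-\sigma_j>i]\le2^{-i}$ for all $i\ge0$. The conditional expectation of $2^{(\tau_j-\sigma_j)/2}$ is thus at most $\sum_{i\ge1}2^{-i/2}<4$.

By concavity, $\sum_j\sigma_j\le r(1+\log_d(1+kQ/r))$ always. Markov's inequality applied to $2^{\sum_j(\tau_j-\sigma_j)/2}$ now gives
$$\Pr[T_r\ge L]\le4^r\,2^{(r(1+\log_d(1+kQ/r))-L)/2}\le2^{-L/4}.$$

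Since $p\le1/32$ and $L\ge8$, we have $2^{-L/4}\le2^{-4pL-1}$. Subtracting this from the bound on $\Pr[E_L]$ proves the lemma. ∎

### 3.3 Hiding many random walks

When $pL$ is large, a single walk rarely escapes. We compensate by using many walks in the same graph.

**LEMMA 2.** *Under the hypotheses of Lemma 1, let $C$ be the union of $m=\lceil2^{4pL}\rceil$ independent walks of length $L$ from $s$. An algorithm with $r$ rounds and $Q$ membership queries to $C$ queries all $m$ endpoints with probability less than $2/3$.*

PROOF. By averaging, assume that the algorithm is deterministic. Strengthen the oracle so that it reports which of the walks contain each queried node. Let $h_i$ be the history of batches together with the answers for walk $i$. Given the full history, the walks are independent, and walk $i$ is conditioned only on agreeing with $h_i$.

Let $\mathrm{val}(h_i)$ be the largest probability with which a single-walk algorithm, continuing from $h_i$ with the remaining rounds and queries, finishes having queried the endpoint at some time. No choice of the next batch increases $\mathrm{val}(h_i)$ in expectation. By conditional independence, $\prod_i\mathrm{val}(h_i)$ is a supermartingale.

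Its final value is the conditional probability that all endpoints have been queried. By Lemma 1, its initial value is at most $(1-2^{-4pL-1})^m\le e^{-1/2}<2/3$. ∎

**THEOREM 3.** *Let $n$ be large, $c\ge\log n$, and $c\log n\le q\le n/\log^2n$. Put $x=cq/n$. Then $R(n,c,q)=\Omega(c/\log(q/c))$ if $x\le8$, and $R(n,c,q)=\Omega\big(\frac nq\log^2x/\log(q^2/n)\big)$ if $x\ge8$.*

PROOF. Let $N$ be the largest power of 2 below $n$. Form $G$ from $H$ and $z$, padding it to $n$ nodes with leaves attached to $z$. The community of Lemma 2 is connected, has at most $2mL$ nodes, and has at most $6dmL$ boundary edges. We will choose parameters with $6dmL\le c$.

Given an enumeration algorithm, append one round that queries its output if the output has at most $q$ nodes. The new algorithm has $r=R(n,c,q)+1$ rounds and $Q=2q$ queries, and it queries every endpoint with probability at least $2/3$. Here $p\le4q/n$ and $k\le\log n$, so $pk\le1/32$ for large $n$. Provided $L\ge8$, Lemma 2 and (2) give
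$$r=\Omega\!\left(\frac{L}{1+\log_d(1+2kq/L)}\right).\tag{4}$$

If $x\le8$, take $d=2$ and $L=\lfloor c/128\rfloor$. Then $4pL\le1$, so $m\le2$ and $6dmL\le c$. Since $k\le q/c$, the denominator in (4) is $O(\log(q/c))$.

If $x\ge8$, let $d$ be the largest power of 2 that is at most $x^{1/3}$, and let $L=\lfloor n\log x/(48q)\rfloor$. Then $m\le2x^{1/3}$, and
$$6dmL\le\frac{n}{4q}\,x^{2/3}\log x\le\frac{nx}{q}=c.$$
Both $k$ and $x$ are at most $q^2/n=xq/c$, and $\log d\ge(\log x)/6$. So the denominator in (4) is $O(\log(q^2/n)/\log x)$.

In both cases $L\ge8$ for large $n$. Since $r\le2R(n,c,q)$, the theorem follows. ∎

## 4. RESULTS: A MATCHING ALGORITHM

### 4.1 Measures of progress

A node is *labeled* if it lies in $S\cup Z$ or has been queried. An edge of $\delta(C)$ is *found* if both its ends are labeled, and *hidden* otherwise.

Let $\lambda$ be the size of a minimum cut separating the labeled members from the labeled non-members. It never decreases and never exceeds $|\delta(C)|$. Let $f$ be $\lambda$ minus the number of found edges.

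A *cell* is a component $K$ of the graph induced by the unlabeled nodes. Let $G_K$ consist of $K$, its neighbors, and all edges with an end in $K$. Let $A_K$ and $Z_K$ be the labeled members and non-members in $G_K$, and let $f_K$ be the minimum size of a cut between them in $G_K$. Cuts can be minimized separately in each cell, so $f=\sum_Kf_K$.

For a node $v$, let $\mathrm{dist}(v)$ be its distance to the nearest labeled node within its own side, $G[C]$ or $G-C$. This is finite by our assumptions on $S$ and $Z$. For a hidden edge $e=uv$, we define two quantities:

- $\mathrm{gap}(e)=\mathrm{dist}(u)+\mathrm{dist}(v)$, which is at least 1;
- $\mathrm{size}(e)=|K|$, where $K$ is the cell containing the unlabeled ends of $e$.

Neither quantity ever increases. Joining shortest paths for $u$ and $v$ by $e$ gives the *gap path* of $e$. It runs from $A_K$ to $Z_K$ in $G_K$, so $f_K\ge1$.

It follows that $f=0$ exactly when all of $\delta(C)$ is found. At that point, $C$ is the set of nodes reachable from $S$ without using a found edge.

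### 4.2 The algorithm

Fix an integer $t\ge1$. The algorithm runs in *phases* of two rounds and stops when $f=0$. In each round it treats every current cell $K$ with $f_K\ge1$.

**First round: nets.** Put $h=2\cdot8^tf_K$. Take a closed walk that traverses each edge of a spanning tree of $K$ once in each direction. Query the node at every $\lceil2|K|/h\rceil$-th position, beginning with the first. (If $|K|=1$, query that node.) This uses at most $h$ queries.

If $Y\subseteq K$ contains none of these nodes, then
$$|Y|\le2|K|\,|\delta(Y)|/h.\tag{5}$$
This is because each maximal stretch of the walk inside $Y$ has fewer than $2|K|/h$ positions, and different stretches exit by different edges of $\delta(Y)$.

**Second round: nested cuts.** Work in $G_K$. Start with $X_0=A_K\cup K$ and unit edge weights $w_1$. For $i=1,\dots,t$:

1. Let $X_i$ be an inclusion-minimal minimizer of $w_i(\delta(X))$ subject to $A_K\subseteq X\subseteq X_{i-1}$.
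2. Obtain $w_{i+1}$ from $w_i$ by doubling the weight of every edge in $\delta(X_i)$.

Construct $X'_1,\dots,X'_t$ in the same way from $Z_K$, starting again with unit weights. Query both ends of every edge in these $2t$ cuts.

Since $X_i$ is a candidate for $X_{i+1}$, the minimum weight at most doubles at each step. Thus
$$|\delta(X_i)|,\ |\delta(X_i')|\le2^{i-1}f_K,\tag{6}$$
and this round uses at most $4\cdot2^tf_K\le2\cdot8^tf_K$ queries in $K$.

**In the background: binary searches.** Group the rounds into *epochs* of $\lceil\log n\rceil$ rounds. At the start of an epoch, Menger's theorem gives $f$ edge-disjoint paths from labeled members to labeled non-members that avoid the found edges. During the epoch, run a binary search on each path, making one query per path per round.

**LEMMA 3.** *The algorithm makes at most $5\cdot8^tc\lceil\log n\rceil$ queries.*

PROOF. Let $\lambda_i$ be the value of $\lambda$ at the start of epoch $i$. Set $\lambda_0=0$, and use the final value of $\lambda$ after the last epoch. The searches of a completed epoch find $f$ distinct new edges of $\delta(C)$. So at least $\lambda_{i-1}$ edges are found when epoch $i$ begins.

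Epoch $i$ therefore starts at most $\lambda_i-\lambda_{i-1}$ searches, and all searches together use at most $c\lceil\log n\rceil$ queries. Also $f\le\lambda_{i+1}-\lambda_{i-1}$ throughout epoch $i$, so the sum of $f$ over all rounds is at most $2c\lceil\log n\rceil$. Each round makes at most $2\cdot8^tf$ other queries. ∎

### 4.3 What do the nested cuts reveal?

Suppose a non-member lies inside $X_t$. A path of non-members leading to it must cross all $t$ cuts. If it crosses them at many different edges, we label many of its nodes. If it crosses many of them at the same edge, that edge has become heavy, and we show that this forces a large increase in $\lambda$.

We will use the inequality
$$\ell\le a+2^{-a}2^{\ell-1}\quad\text{for all integers }\ell,a,\tag{7}$$
which restates the fact that $j\le2^{j-1}$ for every integer $j$.

**LEMMA 4.** *Suppose that in the second round of a phase, a non-member $v$ lies in $X_t$ or a member $v$ lies in $X'_t$. Let $\rho$ be the decrease in $\mathrm{dist}(v)$ and $g$ the increase in $\lambda$ during this round. Then $t\le a\rho+2^{-a}g$ for every integer $a\ge0$.*

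PROOF. By symmetry, let $v$ be a non-member. All cuts below are taken in $G_K$. Let $y_0,y_1,\dots,v$ be a shortest path in $G-C$ from a labeled node to $v$. Then $y_0\in Z_K$, and the other nodes lie in $K$.

For $1\le i\le t$, let $j(i)$ be the first index with $y_{j(i)}\in X_i$. Then $1\le j(1)\le\dots\le j(t)$. The edge $e_i=y_{j(i)-1}y_{j(i)}$ lies in $\delta(X_i)$, so $y_{j(i)}$ is queried.

Divide $1,\dots,t$ into maximal *runs* on which $j(i)$ is constant, with lengths $\ell_1,\dots,\ell_m$. Since $y_{j(t)}$ becomes labeled, $\rho\ge j(t)\ge m$. We will show that
$$g\ge2^{\ell_1-1}+\dots+2^{\ell_m-1}.\tag{8}$$
Summing (7) over the runs then proves the lemma.

Take the member side of a minimum cut after the round, and let $M$ be its restriction to $G_K$. It contains $A_K$, and it avoids $Z_K$ and every $y_{j(i)}$. Put $X_{t+1}=A_K$ and $M_i=M\cup X_i$, so that $M_{t+1}=M$ and $|\delta(M_1)|\ge f_K$.

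Fix $i\le t$ and let $I=M_{i+1}\cap X_i$. Since $M_{i+1}\cup X_i=M_i$, submodularity of cut size gives
$$|\delta(M_{i+1})|-|\delta(M_i)|\ge|\delta(I)|-|\delta(X_i)|=|E^+|-|E^-|.$$
Here $E^+$ is the set of edges between $I$ and $X_i-I$, and $E^-$ is the set of edges from $X_i-I$ to nodes outside $X_i$.

An edge of $E^+$ has both ends in each of $X_1,\dots,X_i$, so its weight has never been doubled. The set $I$ was a candidate when $X_i$ was chosen. Hence
$$|E^+|\ge w_i(E^-)\ge|E^-|,$$
and by inclusion-minimality the first inequality is strict if $I\ne X_i$.

Now suppose that $i$ ends a run of length $\ell$. Then $y_{j(i)}$ lies in $X_i$ but in neither $X_{i+1}$ nor $M$. So $I\ne X_i$ and $e_i\in E^-$. The edge $e_i$ has been doubled at least $\ell-1$ times, and all weights are integers. Therefore
$$|E^+|-|E^-|\ge1+(2^{\ell-1}-1)=2^{\ell-1}.$$

Summing over $i$ shows that $|\delta(M)|-f_K$ is at least the right side of (8). The new minimum cut also contains every previously found edge, and at least $f_{K'}$ edges of $G_{K'}$ for each other cell $K'$. This proves (8). ∎

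**LEMMA 5.** *Let $e$ be hidden at the end of a phase. Let $\rho$ be the decrease in $\mathrm{gap}(e)$ and $g$ the increase in $\lambda$ during the phase. Then $\rho\ge1$, and at least one of the following holds:*

*(a) $\mathrm{size}(e)$ falls by a factor of at least $2^t$;*

*(b) $t\le a\rho+2^{-a}g$ for every integer $a\ge0$.*

PROOF. Let $K$ be the cell of $e$ before the first round, and let $K'\subseteq K$ be its cell before the second. The nested cuts below are those of $K'$. The gap path of $e$ crosses $\delta(X_1)$ at an edge with an unlabeled end. That end is queried, so $\rho\ge1$.

If $f_{K'}\ge2^tf_K$, then the first round raised $\lambda$ by at least $f_{K'}-f_K\ge2^{t-1}$. In this case (b) follows from (7) with $\ell=t$. So assume that $f_{K'}<2^tf_K$.

Write $e=uv$ with $u\in C$ and $v\notin C$. If $v\in X_t$ or $u\in X_t'$, then Lemma 4 gives (b). Suppose neither holds. Since $e$ stays hidden, it belongs to neither $\delta(X_t)$ nor $\delta(X'_t)$. So both its ends lie in
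$$Y=K'-(X_t\cup X'_t).$$

Every edge leaving $Y$ belongs to one of these two cuts. Both its ends are therefore labeled, and so the new cell of $e$ lies inside $Y$. By (6), $|\delta(Y)|\le2^tf_{K'}<4^tf_K$. The set $Y$ avoids the net of $K$, so (5) gives $|Y|\le|K|/2^t$. This is (a). ∎

### 4.4 Counting rounds

Start at any boundary between phases, and suppose that $\lambda$ can increase by at most $\Gamma$ from then on. For a given edge $e$, outcome (a) occurs at most $(\log n)/t$ times. Sum (b) over the other phases, and recall that $\rho\ge1$ in every phase. For every integer $a\ge0$, the edge $e$ is then found within
$$1+\min\left\{\mathrm{gap}(e),\ \frac{\log n+a\cdot\mathrm{gap}(e)+2^{-a}\Gamma}{t}\right\}\tag{9}$$
further phases. Taking $a=0$ and $\Gamma=c$, and using Lemma 3, gives the deterministic bound.

**THEOREM 4.** *For every integer $t\ge1$, the algorithm finds $C$ with at most $5\cdot8^tc\lceil\log n\rceil$ queries in $O(1+(c+\log n)/t)$ rounds.*

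Already at $t=1$, this keeps the $O(c\log n)$ queries of [13] and reduces the number of rounds to $O(c+\log n)$. A random sample can do more, because it makes most gaps small.

**THEOREM 5.** *Let $0<p\le1$ and $\gamma=2+cp$. Query each node independently with probability $p$, and then run the algorithm. With probability at least $4/5$, this finds $C$ with at most $10pn+5\cdot8^tc\lceil\log n\rceil$ queries in*
$$O\!\left(1+\frac{\log n}{t}+\frac{\log\gamma}{p}\min\Big\{1,\frac{\log\gamma}{t}\Big\}\right)$$
*rounds.*

PROOF. Put $J=\lceil(\ln\gamma)/p\rceil$. For a node $v$, fix a path from $v$ to $S\cup Z$ within its own side. If $\mathrm{dist}(v)\ge J$ after sampling, then the first $J$ nodes of this path were all missed. This has probability at most $(1-p)^J\le1/\gamma$.

Call a hidden edge *long* if its gap after sampling is at least $2J$. The expected number of long edges is at most $2c/\gamma\le2/p$. By Markov's inequality, with probability at least $4/5$ there are at most $20/p$ long edges and at most $10pn$ sampled nodes. Assume both hold.

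Apply (9) with $a=\lceil\log\gamma\rceil$ and $\Gamma=c$, so that $2^{-a}\Gamma\le1/p$. All boundary edges that are not long are found within
$$1+\min\{2J,\ (\log n+2aJ+1/p)/t\}$$
phases. From then on $\lambda\ge|\delta(C)|-20/p$. Apply (9) again, with $a=0$ and $\Gamma=20/p$. The long edges are found within $1+(\log n+20/p)/t$ more phases.

Finally, $J=O((\log\gamma)/p)$, and $1/(pt)$ is at most the last term of the stated bound. ∎

## 5. PUTTING THE BOUNDS TOGETHER

PROOF OF THEOREM 1. If $c\ge\log n$, the lower bounds are Theorems 2 and 3. If $c<\log n$, then $cq\le n$ and $\log(q+1)=O(\log(q/c))$, so they follow from (1).

For the upper bounds, let $t$ be the largest integer with $5\cdot8^tc\lceil\log n\rceil\le q/2$. Since $q/(c\log n)\ge\sqrt{q/c}$, we have $t=\Theta(\log(q/c))$ and $1\le t\le\log n$. Theorem 4 gives the bound on $D$, and hence the first bound on $R$.

If $x=cq/n\ge8$, use Theorem 5 with $p=q/(20n)$, stopping if either of its bounds would be exceeded. Here $\log\gamma=\Theta(\log x)$, and
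$$\min\Big\{1,\frac{\log\gamma}{t}\Big\}=\Theta\!\left(\frac{\log x}{\log x+\log(q/c)}\right)=\Theta\!\left(\frac{\log x}{\log(q^2/n)}\right).$$
Since $1/p\ge\log^2n$, the terms $1+(\log n)/t$ are $O(1/(pt))$ and are absorbed. ∎

The component theorems also reach down to the budget used in [13].

**COROLLARY 1.** *Let $\kappa$ be a sufficiently large integer constant, and let $q=\kappa c\lceil\log n\rceil$. Then $R(n,c,q)=O(\sqrt{n/\log n})$ for every $c$. For some $c$, $R(n,c,q)=\Omega(\sqrt{n/\log n}/\log\log n)$. For some $c$, $D(n,c,q)=\Omega(n/(\log n\log\log n))$.*

PROOF. Write $c=y\sqrt{n/\log n}$ and take $t=1$. If $y\le1$, use Theorem 4. If $c\log n\ge n$, query every node. Otherwise use Theorem 5 with $p=c\log n/n$. It gives $O(\log n+\sqrt{n/\log n}\cdot\log(2+y^2)/y)$ rounds, and $\log(2+y^2)/y$ is bounded for $y\ge1$.

For the randomized lower bound, apply Theorem 3 to the largest $c$ with $cq\le n$. For the deterministic one, apply Theorem 2 to the largest $c$ with $q\le n/20$. In both cases $\log(q/c)=O(\log\log n)$. ∎

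## 6. RELATED WORK

Finding a cut through node labels was studied before [13] by Afshani *et al.* [2]. Under a balance assumption, they obtained a tight bound of order $k\log(n/k)$, where $k$ is the number of nodes incident to the cut. Dasarathy, Nowak & Zhu [7] improved the query bound for cuts whose edges are clustered. These analyses count sequential queries. We know of no earlier trade-off between rounds and queries for this problem. Rounds have been studied for cut-value queries to an unknown graph [10], which is a different model.

The closest ideas for our lower bounds come from local search. Aldous [3] hid a random walk from a query algorithm and also introduced the random warm start that we use in Theorem 5. Aaronson [1] developed the hidden-walk method further. Llewellyn, Tovey & Trick [14] used a deterministic adversary that keeps a path growing in the unexplored region. Brânzei & Li [4] proved round lower bounds with hidden paths in grids, and Brânzei, Panageas & Paparas [5] studied rounds on general graphs. The induction in Lemma 1 is the one from the proof of the Lovász local lemma. Lemma 2 adapts the direct product theorem for fair decision trees [16], using a martingale as in Drucker [8].

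Our nested cuts were inspired by Razgon [15]. He showed that if a minimum separator has size $\lambda$, then the important separators of size at most $\lambda+t$ cover at most $2^{t+1}\lambda$ nodes. Lemma 4 is a self-contained counterpart that also tracks progress along paths, which the randomized bound requires. Measuring progress by the growth of a minimum cut is standard in parameterized algorithms, including flow augmentation [11], and weight doubling is familiar from Clarkson [6]. Our nets are a simple form of detection set [12], and the background searches are those of [2, 13].

## 7. CONCLUSION

For budgets between $c\log^2n$ and $n/\log^2n$, we have determined how much batching can shorten enumeration in the worst case. A deterministic algorithm gains only a logarithmic factor from surplus queries. A randomized algorithm does substantially better once its sample is dense enough to hit the thin parts of a community.

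Several questions remain. At the budget $\Theta(c\log n)$, our randomized bounds in Corollary 1 differ by a factor of $\log\log n$. We also have no matching randomized lower bound for budgets above $n/\log^2n$. Finally, (9) shows that short gap paths guarantee few rounds, and it would be useful to measure how short these paths are in real communities.
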